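\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pass}[1]{\mathrm{pass@}#1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{How do we turn pass@$K$ into pass@1?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an on-policy policy gradient method can make a model as accurate in one attempt as its base model was in $K$ attempts. The method learns only from groups with exactly one correct answer, and it shrinks the groups over time. If correct and incorrect answers are separated by a margin $\gamma$, it comes within $\eps$ of the base model's pass@$K$ after $O((K+\log^2(1/\eps))/(\eps\gamma^2))$ samples. For $K\gtrsim\log^2(1/\eps)$, this is optimal among all algorithms up to a constant factor. We also find exactly what a fixed objective guarantees. Ascent on a normalized transform $h$ of the success probability takes base accuracy $\alpha$ to final accuracy $h(\alpha)$ in the worst separable case. In particular, REINFORCE, GRPO, and rejection sampling can all fail on separable problems.
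\end{abstract}

\section{Introduction}

A pretrained language model that rarely answers a question correctly on its first try will often succeed if it is given $K$ tries. The probability that it does so is called its pass@$K$. A basic job of reinforcement learning is to collect this latent ability into a single try, and in experiments the popular algorithms fall well short of doing so \citep{yue2025}.

\citet{davis2025} showed that these algorithms differ in a simple way. Each one runs stochastic gradient ascent on the average of $h(p)$, where $p$ is the probability of answering a question correctly and $h$ is an increasing function. They left open whether there is any reason to prefer one $h$ to another. After all, when correct answers can be separated from incorrect ones, every $h$ has the same maximizers.

In this note, we show that the choice matters a great deal in the separable case, and we find a choice that is optimal.
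\begin{enumerate}
\item Sliding the objective from pass@$K$ down to pass@1 carries the base model's pass@$K$ into the final model's pass@1. With margin $\gamma$ and tolerance $\eps$, this takes $O((K+\log^2(1/\eps))/(\eps\gamma^2))$ samples, all from the current model.
\item Every algorithm with this guarantee needs $\Omega(K/(\eps\gamma^2))$ calls to the verifier, whether or not it is on-policy or computationally efficient.
\item If we instead fix $h$, with $h(0)=0$ and $h(1)=1$, and start from success probability $\alpha$, the worst-case final accuracy with small steps is exactly $h(\alpha)$.
\item On a corpus of two questions, REINFORCE, GRPO, and rejection sampling cannot reach error $\eps$ unless their groups have size $e^{\Omega(1/\eps)}$. The sliding objective needs only polynomially many samples there.
\end{enumerate}

The difficulty is that a model trained on its own samples can stop producing answers that it used to find. \citet{huang2026} call this \emph{coverage collapse}, and they show that it can make REINFORCE exponentially slow. For linear softmax models with linear rewards, they obtain polynomial guarantees by solving a sequence of KL-regularized problems and resetting the reference model between them. Another remedy is to keep sampling from the base model. This is how \citet{mousavi2026} get their optimal rates for questions with a single correct response, and it is also the setting of the boosting method of \citet{rajaraman2026}. We use no reference model, regularizer, importance weights, or stored samples. We allow any number of correct answers, and binary rewards need only be separable, which is weaker than being linear. To our knowledge, this is the first on-policy method shown to attain the base model's pass@$K$ at the optimal cost.

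We fix notation in Section~\ref{sec:background} and state the algorithm in Section~\ref{sec:algorithm}. Sections~\ref{sec:proof} and~\ref{sec:lower} prove the matching bounds. We then extend the upper bound to plain gradient ascent, autoregressive models, and partial credit, and we finish with the fixed objectives.

\section{Background: advantages, objectives, and margins}\label{sec:background}

Questions $x$ are drawn from a corpus $Q$, and answers $y$ are drawn from a model $\pi_\theta(y\mid x)>0$ that is continuously differentiable in $\theta\in\mathbb{R}^d$. The base model has parameter $\theta_0$. We take the sets of questions and answers to be finite, but neither their sizes nor $d$ will enter our bounds. Write $C(x)$ for the set of correct answers, $p=p_\theta(x)$ for its probability, and
\[
\pass{k}(\theta)=\EE_{x\sim Q}\big[1-(1-p_\theta(x))^k\big].
\]
We call pass@1 the \emph{accuracy}.

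Let $s(y)=\nabla_\theta\log\pi_\theta(y\mid x)$ be the score of an answer. The algorithms studied by \citet{davis2025} draw a question, sample $M$ answers with rewards $R_i=1_{y_i\in C(x)}$, and update
\begin{equation}\label{eq:sga}
\theta_t=\theta_{t-1}+\eta_tg_t,\qquad g_t=\frac1M\sum_{i=1}^MZ_i\,s(y_i).
\end{equation}
The advantages have the form $Z_i=(1-R_i)a_{S_i}+R_ib_{S_i}$ with $S_i=\sum_{j\ne i}R_j$. Davis and Recht prove that $g_t$ is an unbiased gradient of $J_h(\theta)=\EE_x[h(p_\theta(x))]$, where
\begin{equation}\label{eq:bernstein}
h'(p)=\sum_{j=0}^{M-1}(b_j-a_j)\binom{M-1}{j}p^j(1-p)^{M-1-j}.
\end{equation}

Unless we say otherwise, we assume that the scores are bounded, and we choose the units of $\theta$ so that
\begin{equation}\label{eq:units}
\|s(y)-s(y')\|\le1\qquad\text{for all }\theta,x,y,y'.
\end{equation}
Let $s^+$ and $s^-$ be the mean scores of correct and incorrect answers. Scores have mean zero, so
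\begin{equation}\label{eq:gradp}
\nabla p=p(1-p)(s^+-s^-).
\end{equation}
In other words, $s^+-s^-$ is the gradient of the log odds $\logit p=\log(p/(1-p))$. A question whose answers are all right or all wrong has constant $p$ and contributes nothing to any gradient below.

We say that the model has \emph{margin} $\gamma\in(0,1]$ if there is a vector $u$ with $\|u\|\le1$ such that
\begin{equation}\label{eq:margin}
\ip{\nabla p_\theta(x)}{u}\ge\gamma\,p_\theta(x)(1-p_\theta(x))\qquad\text{for all $\theta$ and $x$}.
\end{equation}
Thus some direction, unknown to us, raises the log odds of every question at rate $\gamma$.

The main example is the \emph{linear softmax} model $\pi_\theta(y\mid x)\propto\pi_0(y\mid x)\exp\ip{\theta}{\phi(x,y)}$, with an arbitrary base model $\pi_0$ and with $\|\phi(x,y)-\phi(x,y')\|\le1$. Here $s^+-s^-$ is an average of differences between correct and incorrect features. Hence \eqref{eq:margin} follows from linear separability:
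\[
\ip{\phi(x,y)-\phi(x,y')}{u}\ge\gamma\qquad\text{whenever $y\in C(x)$ and $y'\notin C(x)$}.
\]
Even in this example, and even for $h=\log$, the objective need not be concave when a question has several correct answers.

\section{From pass@$K$ to pass@1}\label{sec:algorithm}

We need a continuous path of objectives that ends at pass@1. We get one by averaging pass@$k$ over $k\sim1+\mathrm{Poisson}(\lambda)$:
\[
h_\lambda(p)=\EE\big[1-(1-p)^k\big]=1-(1-p)e^{-\lambda p},\qquad J_\lambda(\theta)=\EE_x\big[h_\lambda(p_\theta(x))\big].
\]
To estimate $\nabla J_\lambda$, draw a question and $M\sim2+\mathrm{Poisson}(\lambda)$ answers, and set
\begin{equation}\label{eq:estimator}
g=\begin{cases}s(y_i)-\frac1M\sum_{j=1}^Ms(y_j)&\text{if $y_i$ is the only correct answer in the group},\\[2pt]0&\text{if there is no such $i$}.\end{cases}
\end{equation}
This is the choice $b_0=M-1$ and $a_1=-1$, with all other weights zero. It is a centered form of the leave-one-out estimator of \citet{tang2025}.

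Next we need a schedule. Given an integer $K\ge1$ and $\eps\in(0,1)$, put
\[
\Lambda=2\log(8/\eps),\qquad\lambda_0=2K+\Lambda,\qquad\tau_*=2\log(\lambda_0/\Lambda)+\Lambda.
\]
Let $\lambda$ decay exponentially from $\lambda_0$ to $\Lambda$, and then linearly to zero:
\[
\lambda(\tau)=\begin{cases}\lambda_0e^{-\tau/2}&0\le\tau\le\tau_*-\Lambda,\\ \tau_*-\tau&\tau_*-\Lambda\le\tau\le\tau_*.\end{cases}
\]

The algorithm follows this schedule using gradient ascent with clipped momentum. Given $\eta,\gamma\in(0,1]$, set
\[
T=\Big\lceil\frac{2\tau_*}{\eps\eta\gamma}\Big\rceil,\qquad\Delta=\frac{\tau_*}{T},\qquad D=\frac{2\Delta}{\gamma}.
\]
Start with velocity $v_1=0$, and repeat the following for $t=1,\dots,T$.
\begin{enumerate}
\item Draw $U_t$ uniformly from $[0,1]$ and move the parameter to $\theta_{t-1}+U_tDv_t$.
\item Draw a question and a group of answers from the current model. Form $g_t$ by \eqref{eq:estimator} with $\lambda=\lambda((t-1+U_t)\Delta)$.
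\item Finish the move: $\theta_t=\theta_{t-1}+Dv_t$.
\item Let $v_{t+1}$ be the projection of $v_t+\eta g_t$ onto the unit ball.
\end{enumerate}
We call this procedure \emph{annealed ascent}.

\begin{theorem}\label{thm:main}
Suppose the model has margin $\gamma$. Then annealed ascent with $\eta=\gamma$ satisfies
\[
\EE\big[\pass{1}(\theta_T)\big]\ge\pass{K}(\theta_0)-\eps.
\]
It takes $O(\log(2K/\eps)/(\eps\gamma^2))$ steps, and the expected number of sampled answers is at most
\[
\frac{18K+12\log^2(8/\eps)}{\eps\gamma^2}.
\]
\end{theorem}

The guarantee is for the last iterate, and it assumes nothing about the quality of the base model.

Several of the ingredients are borrowed. \citet{walder2025} proposed lowering $k$ during pass@$k$ training and found that it helps in experiments. A nonconvex potential that moves with time is the idea behind boost-by-majority and BrownBoost \citep{freund1995,freund2001}. The clipped momentum and the random evaluation point are the online-to-nonconvex conversion of \citet{cutkosky2023}, who used it to find stationary points. What we add is an identity that lets gradient steps pay for the change of objective, and this is what makes the guarantee global.

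\section{Why does the schedule work?}\label{sec:proof}

Define
\[
w_\lambda(p)=p(1-p)h_\lambda'(p),\qquad W_\lambda(\theta)=\EE_x\big[w_\lambda(p_\theta(x))\big].
\]
Since $h_\lambda$ is concave and $h_\lambda(0)=0$, we have $ph_\lambda'(p)\le1$, and so $w_\lambda(p)\le1-p$. We will see that the one quantity $W_\lambda$ controls the signal in the gradient, the noise in the gradient, and the cost of lowering $\lambda$. As a result, we never need a lower bound on it. When the gradient is weak, changing the objective is cheap.

The signal comes directly from the margin condition:
\begin{equation}\label{eq:signal}
\ip{\nabla J_\lambda(\theta)}{u}\ge\gamma W_\lambda(\theta).
\end{equation}

For the noise, fix $x$ and $M=k+1$. Exactly one answer is correct with probability $Mp(1-p)^k$. On this event, $g$ has mean $\frac kM(s^+-s^-)$ and norm at most $\frac kM$. By \eqref{eq:gradp}, $\EE g=k(1-p)^{k-1}\nabla p$, and also $\EE\|g\|^2\le kp(1-p)^k$. Averaging over $k$ and $x$ gives
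\begin{equation}\label{eq:noise}
\EE g=\nabla J_\lambda(\theta),\qquad\EE\|g\|^2\le W_\lambda(\theta).
\end{equation}

For the cost of lowering $\lambda$, differentiate $h_\lambda$ in each of its arguments to get the identity
\begin{equation}\label{eq:identity}
\partial_\lambda h_\lambda(p)=p(1-p)e^{-\lambda p}=\frac{w_\lambda(p)}{1+\lambda(1-p)}.
\end{equation}
Our schedule has $|\lambda'(\tau)|\le1+\lambda(1-p)$ unless $\lambda>\Lambda$ and $p>1/2$. In that case, $\partial_\lambda h_\lambda(p)\le e^{-\lambda/2}/4$. Put $r(\tau)=\frac14|\lambda'(\tau)|e^{-\lambda(\tau)/2}1_{\lambda(\tau)>\Lambda}$. Then, at $\lambda=\lambda(\tau)$ and for every $\theta$,
\begin{equation}\label{eq:cost}
|\lambda'(\tau)|\,\partial_\lambda J_\lambda(\theta)\le W_\lambda(\theta)+r(\tau),\qquad\int_0^{\tau_*}r(\tau)\,d\tau\le\frac{e^{-\Lambda/2}}{2}\le\frac\eps8.
\end{equation}

The first objective on the path is essentially at least pass@$K$. Indeed, for $p\le1/2$ we have $e^{-\lambda_0p}\le e^{-2Kp}\le(1-p)^K$, and for $p>1/2$ we have $e^{-\lambda_0p}\le\eps/8$. Therefore
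\begin{equation}\label{eq:ends}
J_{\lambda_0}(\theta)\ge\pass{K}(\theta)-\frac\eps8,\qquad J_0(\theta)=\pass{1}(\theta).
\end{equation}
Finally, $\Lambda\ge4$ and $\tau_*\le4K/\Lambda+\Lambda\le K+\Lambda$, so the group sizes integrate to
\begin{equation}\label{eq:budget}
\int_0^{\tau_*}(2+\lambda(\tau))\,d\tau=2\tau_*+4K+\frac{\Lambda^2}{2}\le6K+\Lambda^2.
\end{equation}

We now put these facts together. We do so in a form that allows other estimators and some slack, since we will need both later. The following statement does not use \eqref{eq:units} or \eqref{eq:margin}.

\begin{proposition}\label{prop:general}
Let $g$ be any unbiased estimator of $\nabla J_\lambda(\theta)$ that uses at most $2+\lambda$ answers on average. Suppose there are $\nu\ge0$ and $\|u\|\le1$ such that, for all $\theta$ and all $\lambda\in[0,\lambda_0]$,
\begin{equation}\label{eq:general}
\ip{\nabla J_\lambda(\theta)}{u}+\gamma\nu\ge\max\big\{\gamma W_\lambda(\theta),\ \eta\,\EE\|g\|^2\big\}.
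\end{equation}
Then annealed ascent with this estimator uses at most $3(6K+\Lambda^2)/(\eps\eta\gamma)$ answers on average, and
\[
\EE\big[\pass{1}(\theta_T)\big]\ge\pass{K}(\theta_0)-\eps-2\nu\tau_*.
\]
\end{proposition}

\begin{proof}
We track $F_t=J_{\lambda(t\Delta)}(\theta_t)$. Let $W_t$ be the value of $W_\lambda(\theta)$ at the pair $(\lambda,\theta)$ where $g_t$ is sampled. The difference $F_t-F_{t-1}$ is the integral over $[0,1]$ of the derivative of
\[
U\mapsto J_{\lambda((t-1+U)\Delta)}(\theta_{t-1}+UDv_t).
\]
Since $U_t$ is uniform and independent of $(\theta_{t-1},v_t)$, this integral is the conditional mean of the derivative at $U_t$. Unbiasedness and \eqref{eq:cost} then give
\begin{equation}\label{eq:telescope}
\EE F_T-F_0\ge D\sum_{t=1}^T\EE\ip{g_t}{v_t}-\Delta\sum_{t=1}^T\EE W_t-\frac\eps8.
\end{equation}

The velocity is updated by online gradient ascent \citep{zinkevich2003}. Projection does not increase the distance to $u$, so
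\[
\|v_{t+1}-u\|^2\le\|v_t-u\|^2+2\eta\ip{g_t}{v_t-u}+\eta^2\|g_t\|^2.
\]
Summing over $t$ and using $\|v_1-u\|\le1$, we find
\[
\sum_{t=1}^T\ip{g_t}{v_t}\ge\sum_{t=1}^T\Big(\ip{g_t}{u}-\frac\eta2\|g_t\|^2\Big)-\frac1{2\eta}.
\]
The maximum in \eqref{eq:general} is at least the average of its two arguments. Hence the $t$th term on the right has expectation at least $\frac\gamma2\EE W_t-\gamma\nu$. Substitute this into \eqref{eq:telescope}. Because $D\gamma/2=\Delta$, the terms involving $W_t$ cancel, and we are left with
\[
\EE F_T\ge F_0-\frac{D}{2\eta}-2\nu\tau_*-\frac\eps8.
\]
Now $D\le\eps\eta$, so the accuracy bound follows from \eqref{eq:ends}. The expected number of answers is at most $1/\Delta$ times the integral in \eqref{eq:budget}, and $1/\Delta\le3/(\eps\eta\gamma)$.
\end{proof}

By \eqref{eq:signal} and \eqref{eq:noise}, condition \eqref{eq:general} holds with $\eta=\gamma$ and $\nu=0$. This proves Theorem~\ref{thm:main}.

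The slack $\nu$ also shows that the theorem tolerates some inseparable questions. Suppose \eqref{eq:margin} fails on a fraction $\beta$ of the corpus. On those questions we still have $\ip{\nabla p}{u}\ge-p(1-p)$ and $w_\lambda\le1$. So \eqref{eq:general} holds with $\nu=2\beta/\gamma$, and the guarantee drops by at most $4\beta\tau_*/\gamma$.

\section{Can any algorithm do better?}\label{sec:lower}

Let us give an algorithm every advantage. It knows the corpus, the features, and the base model. It may submit any pair $(x,y)$ to the verifier, compute for as long as it likes, and return any policy at all.

\begin{theorem}\label{thm:lower}
Let $K\ge64$, $\eps\le1/8$, and $\gamma\le1/3$. Suppose that on every linear softmax problem with margin $\gamma$, an algorithm makes at most $N$ verifier calls on average and has expected accuracy at least $\pass{K}(\theta_0)-\eps$. Then
\[
N\ge\frac{K}{4096\,\eps\gamma^2}.
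\]
\end{theorem}

\begin{proof}
The corpus is uniform on $n$ blocks of $b$ questions each, where
\[
n=\Big\lfloor\frac1{2\gamma^2}\Big\rfloor-1\ge\frac1{4\gamma^2},\qquad b=\Big\lfloor\frac1{8\eps}\Big\rfloor\ge\frac1{16\eps}.
\]
Each question $x$ has $K$ private answers, with base probabilities $1/(2K)$ and features $e_{x,j}/\sqrt2$. There are also $H$ answers shared by all questions, with base probabilities $1/(2H)$ and features $e_i/\sqrt2$. All of the vectors $e_{x,j}$ and $e_i$ are orthonormal, and $H$ will be very large.

We hide $n+1$ targets, independently and uniformly at random. One shared answer is correct for every question. In each block, one of the $bK$ private answers is also correct. Everything else is wrong. The normalized sum of the target features separates the answers with margin $1/\sqrt{2(n+1)}\ge\gamma$. Moreover,
\[
\pass{K}(\theta_0)\ge\frac1b\Big(1-\big(1-\tfrac1{2K}\big)^K\Big)\ge\frac{0.39}{b}.
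\]

When the algorithm finishes, sample one answer to each question from its policy and send these to the verifier too. This makes at most $N+nb$ calls on average. Let $f_0$ be the probability that the shared target is ever submitted, and let $f_j$ be the corresponding probability for the target in block $j$. The expected accuracy is the expected fraction of the last $nb$ calls that succeed. Hence
\begin{equation}\label{eq:found}
f_0+\frac1{nb}\sum_{j=1}^nf_j\ge\frac{0.39}{b}-\eps\ge\frac{0.26}{b}.
\end{equation}

Consider a target that is uniform among $S$ candidates and is found with probability $f$. Condition on the other targets and on all internal randomness. Until the target is found, the candidates are tried in a fixed order. So it is found within the first $\ell$ tries with probability at most $\ell/S$, and the expected number of tries is at least $\sum_{\ell\ge0}(f-\ell/S)_+\ge f^2S/2$.

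For the shared target, this gives $f_0^2\le2(N+nb)/H$. Take $H$ large enough that $f_0\le0.01/b$. By \eqref{eq:found}, the average of $f_1,\dots,f_n$ is then at least $1/4$. For the private targets, it gives
\[
N+nb\ge\frac{bK}{2}\sum_{j=1}^nf_j^2\ge\frac{nbK}{32}.
\]
Since $K\ge64$, we conclude that $N\ge nbK/64$.
\end{proof}

Thus, in this range of parameters, the cost of turning pass@$K$ into pass@1 is $\Theta(K/(\eps\gamma^2))$ whenever $K\ge\log^2(1/\eps)$. In the worst case, sampling on-policy costs only a constant factor.

The hard corpus mixes questions that the base model can solve with questions that it cannot. If nearly all questions have success probability at least $1/K$, then continued access to the base model can replace the product $K/\eps$ by the sum $K+1/\eps$, up to logarithms \citep{mousavi2026,rajaraman2026}. Theorem~\ref{thm:lower} shows that this saving is impossible without such a promise.

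\section{Plain stochastic gradient ascent}\label{sec:plain}

We used momentum to get the sharp dependence on $\gamma$. The dependence on $K$ and $\eps$ comes from the schedule alone. In this section we show this for the plain update \eqref{eq:sga}, under a weaker margin condition that is better suited to nonlinear models.

Say that a model has \emph{local margin} $\gamma$ if \eqref{eq:margin} holds with a vector $u$ that may depend on $\theta$. For an example, consider any autoregressive model, and let $V(y_{1:j})$ be its probability of finishing the prefix $y_{1:j}$ correctly. A standard assumption in the theory of policy gradients is exact compatible function approximation \citep{sutton1999}. It asks for a vector $u_\theta$ such that, for all questions and prefixes,
\[
V(y_{1:j})-V(y_{1:j-1})=\ip{u_\theta}{\nabla\log\pi_\theta(y_j\mid x,y_{1:j-1})}.
\]
Summing over tokens gives $R-p=\ip{u_\theta}{s(y)}$, and so $\ip{\nabla p}{u_\theta}=\EE[R(R-p)]=p(1-p)$. If $\|u_\theta\|\le B$, the local margin is $1/B$, no matter how many chains of thought lead to a correct answer.

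Call a model \emph{smooth} if it is twice continuously differentiable and $\|\nabla^2\log\pi_\theta(y\mid x)\|\le1$. The Hessian of $m=\logit p$ is a difference of two conditional covariances of the score plus a difference of two conditional means of $\nabla^2\log\pi_\theta$. For a smooth model, then,
\begin{equation}\label{eq:logitbounds}
\|\nabla m\|\le1,\qquad\|\nabla^2m\|\le3.
\end{equation}
From now on, $\widetilde O$ hides powers of $\log(2K/\eps)$ and nothing else.

\begin{theorem}\label{thm:plain}
Suppose the model is smooth and has local margin $\gamma$. Run $\theta_t=\theta_{t-1}+\eta g_t$, where $g_t$ is the estimator \eqref{eq:estimator} at $\theta_{t-1}$ with $\lambda_t=\lambda(t\tau_*/T)$. There are $\eta$ and $T$, depending only on $K$, $\eps$, and $\gamma$, for which $\EE[\pass{1}(\theta_T)]\ge\pass{K}(\theta_0)-\eps$ and the expected number of answers is $\widetilde O(K/(\eps\gamma^4))$.
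\end{theorem}

\begin{proof}
Let $\delta=\eps/\tau_*$. Choose $A=O(\log(1/\delta))$ so that $(5+z)(1+z)e^{-z}\le\delta$ for all $z\ge A$. Set
\[
L=2(5+A),\qquad\eta=\frac{\gamma^2}{2L},\qquad T=\Big\lceil\frac{8\tau_*}{\eta\gamma^2\delta}\Big\rceil,\qquad\Delta=\frac{\tau_*}{T}.
\]

We first show that $W_\lambda$ also controls the curvature:
\begin{equation}\label{eq:curvature}
\|\nabla^2J_\lambda(\theta')\|\le L\,(W_\lambda(\theta)+\delta)\qquad\text{whenever }\|\theta'-\theta\|\le\eta.
\end{equation}
As functions of $m=\logit p$, we have $dh_\lambda/dm=w_\lambda$ and
\[
\Big|\frac{d\log w_\lambda}{dm}\Big|=\Big|1-2p-\lambda p(1-p)-\frac{\lambda p(1-p)}{1+\lambda(1-p)}\Big|\le2+\lambda p.
\]
By \eqref{eq:logitbounds}, a question with $p'=p_{\theta'}(x)$ contributes a Hessian of norm at most $(5+\lambda p')w_\lambda(p')$. If $\lambda p'\ge A$, this is at most $\delta$, because $w_\lambda(p')\le(1+\lambda p')e^{-\lambda p'}$. Suppose instead that $\lambda p'<A$. The log odds at $\theta$ and $\theta'$ differ by at most $\eta$, and between them $\lambda p\le e^\eta A\le2A$. So $\log w_\lambda$ changes by at most $\eta(2+2A)\le1/2$, and the contribution is at most $Lw_\lambda(p_\theta(x))$. This proves \eqref{eq:curvature}.

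Now write $W=W_{\lambda_t}(\theta_{t-1})$ and condition on the past. The local margin gives $\|\nabla J_{\lambda_t}(\theta_{t-1})\|\ge\gamma W$. Since $\|g_t\|\le1$, Taylor's theorem, \eqref{eq:noise}, and \eqref{eq:curvature} yield
\[
\EE J_{\lambda_t}(\theta_t)-J_{\lambda_t}(\theta_{t-1})\ge\eta\gamma^2W^2-\frac{\eta^2L}{2}(W+\delta)W=\eta\gamma^2\Big(\frac34W^2-\frac14\delta W\Big).
\]
For $\tau\in[(t-1)\Delta,t\Delta]$, the bound $|\lambda'|\le1+\lambda$ and the formula \eqref{eq:identity} give
\[
w_{\lambda(\tau)}\le\frac{1+\lambda(\tau)}{1+\lambda_t}\,w_{\lambda_t}\le e^\Delta w_{\lambda_t}\le2w_{\lambda_t}.
\]
So \eqref{eq:cost} implies
\[
J_{\lambda_{t-1}}(\theta_{t-1})-J_{\lambda_t}(\theta_{t-1})\le2\Delta W+\int_{(t-1)\Delta}^{t\Delta}r(\tau)\,d\tau,
\]
and $2\Delta\le\eta\gamma^2\delta/4$. Apart from the integral, step $t$ therefore changes the objective by at least
\[
\eta\gamma^2\Big(\frac34W^2-\frac12\delta W\Big)\ge-\frac{\eta\gamma^2\delta^2}{12}
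\]
on average. There are at most $9\tau_*/(\eta\gamma^2\delta)$ steps, so these losses add up to at most $3\eps/4$. The integral of $r$ and the first bound in \eqref{eq:ends} cost $\eps/8$ each. Since $\lambda$ is decreasing, \eqref{eq:budget} bounds the expected number of answers by $(6K+\Lambda^2)/\Delta=\widetilde O(K/(\eps\gamma^4))$.
\end{proof}

\section{Long answers and partial credit}\label{sec:extensions}

Proposition~\ref{prop:general} also covers the two models used in the closest earlier work. In both cases we take $\nu=\eps/(2\tau_*)$, so the total loss is $2\eps$.

The first model is the linear autoregressive model of \citet{mousavi2026}. Tokens are drawn with probabilities proportional to $\exp\ip{\theta}{\phi(x,y_{1:j})}$, where $\|\phi\|\le1$. Each question has one correct response. Along this response, a unit vector $u$ scores each correct token at least $\gamma$ higher than every alternative. Enforcing \eqref{eq:units} here would shrink the margin by the length of the response, but a small change of estimator avoids this.

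\begin{theorem}
In this model, sample $1+\mathrm{Poisson}(\lambda)$ answers. Let $g$ be the score of the correct response if it appears exactly once, and zero otherwise. Then annealed ascent attains expected accuracy at least $\pass{K}(\theta_0)-2\eps$ with $\widetilde O(K/(\eps\gamma^2))$ answers on average, regardless of the response length and the vocabulary size.
\end{theorem}

\begin{proof}
Given $x$, the estimator equals $s^+=\nabla\log p$ with probability $ph_\lambda'(p)$ and is zero otherwise, so it is unbiased. Let $\pi_j$ be the conditional probability of the $j$th correct token, and put $a=\sum_j(1-\pi_j)$. Since $p=\prod_j\pi_j$ and $s^+$ is the sum of the token scores,
\[
1-p\le a\le\log(1/p),\qquad\|s^+\|\le2a,\qquad\ip{s^+}{u}\ge\gamma a.
\]
With $I=\EE_x[ph_\lambda'(p)a]$, it follows that $\ip{\nabla J_\lambda}{u}\ge\gamma I\ge\gamma W_\lambda$.

Choose $A\ge1$ of order $\log(\lambda_0/\nu)$ so that $(1+\lambda_0)a^2e^{-a}\le\nu$ for all $a\ge A$. Using $h_\lambda'\le1+\lambda_0$ and $p\le e^{-a}$ on the questions with $a\ge A$, we get
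\[
\EE\|g\|^2\le4\,\EE_x[ph_\lambda'(p)a^2]\le4A(I+\nu).
\]
Hence \eqref{eq:general} holds with $\eta=\gamma/(4A)$.
\end{proof}

The second model is that of \citet{huang2026}. It is a linear softmax model with rewards $R(x,y)=\ip{u_*}{\phi(x,y)}+c(x)\in[0,1]$. Let $B\ge1$ be a bound on $\|u_*\|$. There need not be any gap between the best answer and the rest. The analogue of pass@$K$ is now the expected best of $K$ rewards.

\begin{theorem}\label{thm:graded}
In this model, sample $M\sim2+\mathrm{Poisson}(\lambda)$ answers, sort them by decreasing reward, and let
\[
g=(R_1-R_2)\Big(s(y_1)-\frac1M\sum_{j=1}^Ms(y_j)\Big).
\]
Then annealed ascent attains expected reward at least the base model's best-of-$K$ reward minus $2\eps$, with $\widetilde O(KB^2/\eps^2)$ answers on average.
\end{theorem}

\begin{proof}
Regard a pair $(x,z)$, with $z$ uniform on $[0,1]$, as a question whose correct answers are those with $R>z$. For this corpus, pass@$k$ is the expected best of $k$ rewards. Our $g$ is the average of \eqref{eq:estimator} over $z$, so it is unbiased. Write $p_z=\Pr(R>z\mid x)$ and
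\[
I=\EE_x\iint_{z'<z}p_z\,h_\lambda'(p_z)\,(1-p_{z'})\,dz'\,dz.
\]
We bound the three quantities in \eqref{eq:general} in terms of $I$.

First, $\ip{\nabla p_z}{u_*}=\Cov(1_{R>z},R)=\int_0^1\Cov(1_{R>z},1_{R>z'})\,dz'$. The integrand is nonnegative, and it equals $p_z(1-p_{z'})$ for $z'<z$. So $\ip{\nabla J_\lambda}{u_*}\ge I$.

Second, $w_\lambda(p)$ is at most both $ph_\lambda'(p)$ and $1-p$. By Jensen's inequality,
\[
W_\lambda^2\le2\,\EE_x\iint_{z'<z}w_\lambda(p_z)w_\lambda(p_{z'})\,dz'\,dz\le2I.
\]

Third, given $x$ and $M=k+1$,
\[
\EE(R_1-R_2)^2=2\iint_{z'<z}\Pr(R_2\le z',\,R_1>z)\,dz'\,dz=2\iint_{z'<z}Mp_z(1-p_{z'})^k\,dz'\,dz.
\]
We have $(1-p_{z'})^k\le(1-p_z)^{k-1}(1-p_{z'})$ and $\|g\|\le\frac kM(R_1-R_2)$. Averaging over $k$ and $x$ gives $\EE\|g\|^2\le2I$.

Since $W_\lambda^2\ge4\nu(W_\lambda-\nu)$, condition \eqref{eq:general} holds with $u=u_*/B$, $\eta=1/(2B)$, and $\gamma=2\nu/B$.
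\end{proof}

Huang et al.\ measure a base model by its coverage $\mathcal{C}$, the mean number of samples it needs to produce an optimal answer. The best of $K$ samples is within $\mathcal{C}/K$ of optimal. Taking $K=\lceil\mathcal{C}/\eps\rceil$, Theorem~\ref{thm:graded} gives expected reward within $3\eps$ of the global optimum from $\widetilde O(\mathcal{C}B^2/\eps^3)$ on-policy samples.

\section{What does a fixed objective guarantee?}\label{sec:fixed}

Let us return to the update \eqref{eq:sga}, now with a fixed group size and fixed weights. We assume that $a_j\le0\le b_j$ and that the weights are not all zero. This says that wrong answers are never rewarded and right answers are never penalized. By \eqref{eq:bernstein}, $h'>0$ on $(0,1)$. Scaling the weights is the same as scaling the step size, so we may normalize $h(0)=0$ and $h(1)=1$. Take deterministic step sizes with $\sum_t\eta_t=\infty$, and write
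\[
\mathrm{acc}_\infty=\limsup_{t\to\infty}\,\pass{1}(\theta_t).
\]

It is an old observation that nonconvex losses can fail on separable data \citep{brady1989}. It is also known that progress on some questions can harm others \citep{schaul2019,barakat2026}. The next theorem says exactly how much can be lost.

\begin{theorem}\label{thm:exact}
Fix the weights as above.
\begin{enumerate}
\item[(a)] For every smooth model with positive local margin,
\[
\EE[\mathrm{acc}_\infty]\ge\EE_x\big[h(p_{\theta_0}(x))\big]-C\sum_t\eta_t^2,
\]
where $C$ depends only on the weights.
\item[(b)] For all $\alpha\in(0,1)$ and $\eps>0$, there is a linearly separable softmax problem in $\mathbb{R}^2$, with $p_{\theta_0}(x)=\alpha$ for every question, on which
\[
\EE[\mathrm{acc}_\infty]\le h(\alpha)+2\eps
\]
whenever $\sup_t\eta_t$ is small enough.
\end{enumerate}
\end{theorem}

So the graph of $h$ has a concrete meaning. It plots the worst-case final accuracy against the base accuracy. In the proofs we write $w(p)=p(1-p)h'(p)$.

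\begin{proof}[Proof of (a)]
We may assume $\sum_t\eta_t^2<\infty$. By \eqref{eq:units} and \eqref{eq:logitbounds}, both $\|g_t\|$ and $\|\nabla^2J_h\|$ are bounded in terms of the weights. The local margin gives $\|\nabla J_h\|\ge\gamma\,\EE_xw(p)$. Hence
\[
\EE[J_h(\theta_t)\mid\theta_{t-1}]\ge J_h(\theta_{t-1})+\eta_t\gamma^2\big(\EE_xw(p_{\theta_{t-1}}(x))\big)^2-C\eta_t^2.
\]
By submartingale convergence, $J_h(\theta_t)$ tends to a limit $J_\infty$ with $\EE J_\infty\ge J_h(\theta_0)-C\sum_t\eta_t^2$. The middle terms above also have a finite sum almost surely, so $\EE_xw(p)\to0$ along a subsequence. Along it, every success probability approaches the set $\{0,1\}$, where $h(p)=p$. Thus $\mathrm{acc}_\infty\ge J_\infty$.
\end{proof}

For part (b), logistic regression is enough. Give each question one right answer, one wrong answer, and a vector $z_x$, and let
\begin{equation}\label{eq:logistic}
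\logit p_\theta(x)=\logit\alpha+\ip{\theta}{z_x},\qquad\theta_0=0.
\end{equation}
The two scores are $(1-p)z_x$ and $-pz_x$. By our sign assumption, $g_t=\xi_tz_{x_t}$ for a bounded scalar $\xi_t\ge0$, whose mean given $\theta$ and $x$ is $w(p)$. Scaling all of the $z_x$ has the same effect as scaling the step size, so we can impose \eqref{eq:units} at the end.

\begin{proof}[Proof of (b)]
The plan is to find a direction along which $J_h$ barely increases while a fraction $q=h(\alpha)$ of the questions is learned and the rest are forgotten. We may assume $\eps<1-q$.

Let $\omega(m)$ be the value of $w(p)$ when $\logit p=\logit\alpha+m$. This is the derivative of $h(p)$ in $m$. It is positive, with integral $q$ over the negative half-line and $1-q$ over the positive half-line. Since $w$ is a polynomial that vanishes at $0$ and $1$, there are constants $a\ge1$ and $C$ such that
\begin{equation}\label{eq:tails}
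\omega(m)\le Ce^{-|m|}\quad\text{for all }m,\qquad\omega(m)\ge e^{-am}/C\quad\text{for }m\ge0.
\end{equation}

\emph{A flat direction.} Give each question a slope $c$, so that moving a distance $v$ changes its log odds by $cv$. Let $\mu_+$ be the image of the measure $\omega(-y)\,dy$ on $(0,\infty)$ under $y\mapsto1/y$. Let $\mu_-$ be the image of $\omega(y)\,dy$ on $(0,\infty)$ under $y\mapsto-1/y$. These have masses $q$ and $1-q$. If the slopes have distribution $\mu=\mu_++\mu_-$, then the drift at any $v>0$ is
\[
\int c\,\omega(cv)\,d\mu(c)=\int_0^\infty\omega(v/y)\,\omega(-y)\,\frac{dy}{y}-\int_0^\infty\omega(-v/y)\,\omega(y)\,\frac{dy}{y}=0.
\]
Both integrals are finite by \eqref{eq:tails}, and the substitution $y\mapsto v/y$ turns one into the other.

\emph{A finite corpus.} We now perturb $\mu$ to make the drift positive. Restrict $\mu_-$ to $[-n,-1/n]$, with $n$ so large that the lost mass is at most $\eps$. The drift becomes strictly positive for $v>0$, and it is $+\infty$ at $v=0$.

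Next, add an atom of mass $\eps$ at $c_*=1/(4an)$. Suppose that all log odds receive an extra shift $\zeta\in[0,c_*v]$. By \eqref{eq:tails}, the atom contributes at least $\eps c_*e^{-v/(2n)}/C$ to the drift. Any measure of mass at most one on $[-n,-1/n]$ contributes at most $nCe^{-3v/(4n)}$ in absolute value. Choose $V\ge1$ so that the first bound is at least twice the second for all $v\ge V$.

On the compact interval $[0,V]$, the drift stays positive if we restrict $\mu_+$ to a large enough compact subinterval of $(0,\infty)$. Indeed, the sets where the truncated drifts are positive form an increasing open cover of $[0,V]$. By uniform continuity, it also stays positive when we replace the two restricted measures by fine enough finite discretizations. Normalize the result to a probability distribution. This is our corpus. Its positive slopes have total probability at most $q+\eps$.

We claim that there are $\kappa,r\in(0,1]$ such that
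\begin{equation}\label{eq:drift}
\EE_x[c_x\,\omega(c_xv+\zeta)]\ge2\kappa\,\EE_x[\omega(c_xv+\zeta)]
\end{equation}
on both of the sets $\{-r\le v\le V,\ 0\le\zeta\le r\}$ and $\{v\ge V,\ 0\le\zeta\le c_*v\}$. On the first set, this follows from continuity and compactness. On the second, the positive slopes contribute at least twice as much as the negative ones. So the left side is at least $\frac13\EE_x[|c_x|\,\omega(c_xv+\zeta)]$, and the $|c_x|$ are bounded away from zero.

\emph{The trajectory.} Let $z_x=(c_x,\beta)$ with $\beta>0$. The direction $(0,1)$ separates the answers. The iterates have the form $\theta_t=(v_t,\beta A_t)$ with $A_t=\sum_{j\le t}\eta_j\xi_j$, so the extra shift is $\zeta_t=\beta^2A_t$. Put $X_t=v_t-\kappa A_t$. As long as $X_t\ge-r$, we have $v_t\ge-r$ and $\zeta_t\le\beta^2(v_t+r)/\kappa$. Fix $\beta$ so small that these inequalities place $(v_t,\zeta_t)$ in one of the two sets above.

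The increments of $X_t$ are $\eta_t\xi_t(c_{x_t}-\kappa)$. Let $\bar\xi_t$ be the mean of $\xi_t$ given the past. Until $X_t$ falls below $-r$, \eqref{eq:drift} shows that the increments have conditional mean at least $\kappa\eta_t\bar\xi_t$. They have size $O(\eta_t)$ and conditional second moment $O(\eta_t^2\bar\xi_t)$. Let $\ell=\log(1/\eps)/r$, and recall that $e^{-y}\le1-y+y^2$ for $|y|\le1$. It follows that for small enough steps, the stopped process $e^{-\ell X_t}$ is a supermartingale. By Ville's inequality, with probability at least $1-\eps$ we have $X_t\ge-r$ for all $t$.

Finally, $A_t\to\infty$ almost surely. For if $A_t$ stays bounded, then so does $\theta_t$, and hence $\sum_t\eta_t\bar\xi_t=\infty$. By the conditional Borel--Cantelli lemma for bounded nonnegative variables, this forces $A_t\to\infty$. So with probability at least $1-\eps$ we have $v_t\to\infty$, and every question with negative slope eventually satisfies
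\[
c_xv_t+\zeta_t\le-\frac{3v_t}{4n}\to-\infty.
\]
On this event $\mathrm{acc}_\infty\le q+\eps$, which proves the claim.
\end{proof}

\section{REINFORCE, GRPO, and rejection sampling}\label{sec:popular}

We can now read off what the popular algorithms guarantee. For REINFORCE \citep{williams1992}, $h(\alpha)=\alpha$, so training may bring essentially no improvement. For GRPO \citep{shao2024} with large groups and a negligible constant in the denominator, $h(\alpha)$ is close to $\frac2\pi\arcsin\sqrt\alpha$. A base model that solves every question $1\%$ of the time can end at about $6.4\%$. The same base model has pass@500 above $99\%$, and annealed ascent attains this.

Rejection sampling fine-tuning averages the scores of the correct answers in a group. This is also the estimator behind MaxRL \citep{tajwar2026}. Before normalization, it has $h'(p)=\sum_{k=1}^M(1-p)^{k-1}$. Its worst-case error is therefore
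\[
1-h(\alpha)=\frac{\sum_{k=1}^M(1-\alpha)^k/k}{\sum_{k=1}^M1/k}\sim\frac{\log(1/\alpha)}{\log M}\qquad\text{as }M\to\infty.
\]
This gives a rigorous case for the logarithm, which Davis and Recht had asked about. Of the three objectives, it is the only one whose worst-case error vanishes as the groups grow. But for fixed $\alpha$ and small $\eps$, reaching error $\eps$ takes groups of size $(1/\alpha)^{(1+o(1))/\eps}$.

One might object that Theorem~\ref{thm:exact} uses small steps and a margin that may be tiny. Neither is needed for an exponential gap. Fix $L\ge2$, and consider the model \eqref{eq:logistic} with $\alpha=1/2$ and two questions:
\[
z_1=(1,0),\qquad z_2=(-L,L),\qquad Q(2)=\frac1{4000L}.
\]
After we divide both vectors by $\sqrt2L$, the direction $(1,2)/\sqrt5$ gives margin at least $1/(4L)$. We absorb this scaling into the step size.

Let $\hat p$ be the fraction of correct answers in a group of size $M\ge2$. The scalar $\xi$ in the update $g=\xi z_x$ is as follows, where $e_0\in(0,1/2]$ is the constant in the GRPO denominator.
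\begin{center}
\begin{tabular}{ll}
REINFORCE, without or with a mean baseline & $\hat p(1-p)$ \ or \ $\hat p(1-\hat p)$\\[3pt]
GRPO & $\hat p(1-\hat p)\big/\big(\sqrt{\hat p(1-\hat p)}+e_0\big)$\\[3pt]
Rejection sampling, or MaxRL with its baseline & $(1-p)1_{\hat p>0}$ \ or \ $(1-\hat p)1_{\hat p>0}$
\end{tabular}
\end{center}
Since $\EE[\hat p(1-\hat p)]=(1-1/M)p(1-p)$, all of these satisfy
\begin{equation}\label{eq:popular}
0\le\xi\le1,\qquad\xi=0\text{ if }\hat p=0,\qquad\EE\xi\ge\frac{p(1-p)}{2}.
\end{equation}

\begin{theorem}\label{thm:two}
On this corpus, run any rule satisfying \eqref{eq:popular}, with any nonincreasing step sizes and with groups of size at most $e^{L/2}$. With probability at least $1-e^{-2}$, the error is at least $1/(8000L)$ at every iteration.
\end{theorem}

\begin{proof}
Let $Y_t$ be the sum of the $\xi_j$ over the steps $j\le t$ that use question 1. Let $N_t$ count the steps $j\le t$ that use question 2 and have $\xi_j>0$. Stop at the first time that $Y_t<4LN_t$.

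Write $\theta_t=A_1z_1+A_2z_2$, where $A_i$ is the sum of $\eta_j\xi_j$ over the steps that use question $i$. The step sizes are nonincreasing and $\xi_j\le1$, so summation by parts gives $A_1\ge4LA_2$ before we stop. The log odds of the two questions then satisfy
\[
m_1=A_1-LA_2\in[0,A_1],\qquad m_2=-LA_1+2L^2A_2\le-\frac{Lm_1}{2}\le0.
\]
In particular, the error is at least $Q(2)/2$ until we stop.

At the next step, $N_t$ increases with probability at most
\[
Q(2)\min\{1,Me^{-Lm_1/2}\}\le Q(2)\big(Me^{-Lm_1/2}\big)^{2/L}\le Q(2)\,e^{1-m_1}.
\]
Meanwhile, the mean increase $\bar y$ of $Y_t$ is at least $Q(1)e^{-m_1}/8\ge e^{-m_1}/9$. Hence $N_t$ increases with probability at most $25\,Q(2)\,\bar y=\bar y/(160L)$. At most one of $N_t$ and $Y_t$ changes in a step, so one step multiplies $\exp(3N_t-Y_t/(4L))$ by a factor whose mean is at most
\[
1+(e^3-1)\frac{\bar y}{160L}-\frac{\bar y}{8L}\le1.
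\]
The stopped process is thus a supermartingale that starts at $1$. If we ever stop, then $N_t\ge1$ and the process exceeds $e^2$. By Ville's inequality, this has probability at most $e^{-2}$.
\end{proof}

Optimizing the exact logarithm, by sampling until a correct answer appears, does not help. That algorithm agrees with rejection sampling at $M=\lfloor e^{L/2}\rfloor$ until some step needs more than $M$ samples. So with probability at least $1-e^{-2}$, it cannot get below this error without drawing exponentially many answers.

By contrast, the base model here has $\pass{K}=1-2^{-K}$. Taking $K$ of order $\log L$, annealed ascent gets below the same error by any constant factor with $\widetilde O(L^3)$ samples. Its plain version needs $\widetilde O(L^5)$, so the gap is due to the objective and persists without momentum.

\section{Which objective should we use?}

For separable problems, we now have an answer that is optimal in the worst case: start with pass@$K$, for the largest $K$ the budget allows, and lower it gradually to pass@1. Theorem~\ref{thm:exact} explains why we should start there. In the worst case, gradient ascent only preserves the initial value of its objective, so the objective should already give full credit for every question the base model can sometimes solve. Identity \eqref{eq:identity} explains why we can then move. The questions that lose credit when we lower $\lambda$ are the same ones that carry the gradient.

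These results have limits. The margin is an assumption about the model, and we have neither proved it for transformers nor run experiments. Our guarantees hold in expectation. Under a local margin, there is a gap between the upper bound $\gamma^{-4}$ and the lower bound $\gamma^{-2}$. The negative results in Sections~\ref{sec:fixed} and~\ref{sec:popular} concern the update \eqref{eq:sga}, without KL penalties or preconditioning. They also do not rule out every fixed objective. Theorem~\ref{thm:exact} shows that ascent on pass@$K$ itself reaches the target in the limit, though it gives no rate. We do not know whether any fixed objective can match the sample complexity of a moving one.

\end{document}
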